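\documentclass[fleqn,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Mom}{\mathrm{Mom}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\KL}{KL}

\title{Tight Variance-Sensitive Margin Bounds for Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient boosters often generalize well with small margins. Gr{\o}nlund, Kamma and Larsen (2020) accounted for this with a margin bound that improves when the predictions of the base learners have small variance. We strengthen their bound and prove a lower bound that matches ours up to a constant factor. The tight bound has smaller logarithmic factors, tolerates training points of large variance, and keeps improving after the variance has dropped below the margin. We also give a tight version for classes of finite pseudo-dimension, for variances at least as large as the margin. A special case is the optimal margin bound for VC classes at every value of the empirical margin loss, which Larsen and Schalburg (2025) left open and H{\o}gsgaard (2026) proved for loss zero.
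\end{abstract}

\section{Introduction}
Boosting algorithms such as AdaBoost~\cite{FS97} and gradient boosting~\cite{Fri01} output a weighted vote of many simple base learners. The standard account of why such large ensembles generalize is the margin theory of Schapire et al.~\cite{SFBL98}.

Let $\Hs$ be a class of functions from $\X$ to $[-1,1]$. A \emph{voting classifier} is a finite convex combination $f=\sum_h\alpha_hh$ of members of $\Hs$, given together with its weights. The weights form a distribution $\Q(f)$ over $\Hs$. The \emph{margin} of $f$ on $(x,y)\in\X\times\{-1,1\}$ is $yf(x)$. For a distribution $\D$ over labeled points and a sample $S\sim\D^m$, write
\[
\Loss_\D(f)=\Pr_{(x,y)\sim\D}[yf(x)\le0],\qquad \Loss_S^\theta(f)=\Pr_{(x,y)\sim S}[yf(x)<\theta].
\]
Outside of theorem statements we take the failure probability to be a constant.

The bound of Schapire et al.\ was sharpened in~\cite{Bre99,KP02,GZ13}, and lower bounds were given in~\cite{GKLMN19,GKL20}. For finite classes of $\{-1,1\}$-valued base learners, Larsen and Schalburg~\cite{LS25} closed the gap. With $L=\Loss_S^\theta(f)$, they proved
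\begin{equation}\label{eq:LS}
\Loss_\D(f)\le L+O\left(\sqrt{\frac{L\ln(e/L)\ln|\Hs|}{\theta^2m}}+\frac{\ln|\Hs|\,\ln(\theta^2m/\ln|\Hs|)}{\theta^2m}\right),
\end{equation}
and they asked whether $\ln|\Hs|$ can be replaced by the VC-dimension $d$. H{\o}gsgaard and Larsen~\cite{HL25} have such a bound with both remaining logarithms replaced by $\ln t\,(\ln\ln t)^2$, where $t=\theta^2m/d$. H{\o}gsgaard~\cite{Hog26} obtained the tight bound for $L=0$.

Bounds of this kind see only the margins. Gr{\o}nlund, Kamma and Larsen~\cite{GKL20} found experimentally that LightGBM can have much smaller margins than AdaBoost and still generalize as well. They traced this to trees that predict almost zero on almost all points. The relevant quantity is the variance of the vote,
\[
V_f(x)=\E_{h\sim\Q(f)}\left[(h(x)-f(x))^2\right]\in[0,1].
\]
Let $\Mom=(\E_{(x,y)\sim S}[V_f(x)^k])^{1/k}$ with $k=\lg(16m)/2$. Their main theorem is
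\begin{equation}\label{eq:GKL}
\Loss_\D(f)\le L+O\left(\sqrt{\frac{LN\ln|\Hs|\ln m}{m}}+\frac{N\ln|\Hs|\ln m}{m}\right),\qquad N=\max\left\{\frac{\Mom}{\theta^2},\frac1\theta\right\}.
\end{equation}
The same variance appears earlier in work of Koltchinskii and Panchenko~\cite{KP05}. For classes of dimension $d$ and all $\theta\le v\le1$, they show
\begin{equation}\label{eq:KP}
\Loss_\D(f)=O\left(L+\Pr_{(x,y)\sim S}[V_f(x)\ge v]+\frac{dv\ln^2(m/\theta)}{\theta^2m}\right).
\end{equation}

\textbf{Remark.} To avoid questions of measurability, $\Hs$ is always a countable class of measurable functions. All constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, are universal.

\subsection{Our contribution}
\paragraph{A tight refined margin bound:}
We call a training point weak if its margin is below $\theta$ or its variance is above $v$, and we denote the fraction of weak points by
\[
\Loss_S^{\theta,v}(f)=\Pr_{(x,y)\sim S}\left[yf(x)<\theta\ \text{ or }\ V_f(x)>v\right].
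\]
When this fraction is $\tau$, the right complexity term turns out to be
\begin{equation}\label{eq:K}
K(\tau)=K_{\theta,v}(\tau)=\frac{\Lambda}{\theta}\left(1+\frac{\ln(e/\tau)}{\ln(1+\theta/v)}\right).
\end{equation}
Here $\Lambda=\ln|\Hs|$ for a finite class, and $\Lambda=d\ln(e/v)$ for a class of pseudo-dimension $d$ when $v\ge\theta$. For $m\ge K(1)$ put $K^*=K(K(1)/m)$. Theorem~\ref{th:upper} states that, with $L=\Loss_S^{\theta,v}(f)$,
\begin{equation}\label{eq:new}
\Loss_\D(f)\le L+O\left(\sqrt{\frac{L\,K(L)}{m}}+\frac{K^*}{m}\right)
\end{equation}
holds simultaneously for all $f$, $\theta$ and $v$ in the relevant ranges. We read $0\cdot K(0)$ as $0$. The bound improves both \eqref{eq:GKL} and \eqref{eq:KP}. For $v=1$ it gives \eqref{eq:LS} and answers the question of Larsen and Schalburg.

\paragraph{A matching lower bound:}
Theorem~\ref{th:lower} shows that \eqref{eq:new} is optimal up to a constant factor in $\theta$, $v$, $L$, $m$ and $\Lambda$ jointly. As in earlier margin lower bounds, $\theta$ must be below a constant and the class must not be too small. To our knowledge, this is the first margin lower bound that depends on the variance.

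\section{Slack in current refined bounds}\label{sec:slack}
The bound \eqref{eq:GKL} loses in three ways.

First, it pays $\ln m$ whatever the value of $L$. A comparison with \eqref{eq:LS} suggests that $\ln(e/L)$ should suffice under the square root. However, the proof of \eqref{eq:LS} uses that the distribution of $yh(x)$ for $h\sim\Q(f)$ is determined by the margin. This holds for $\{-1,1\}$-valued base learners, for which $V_f=1-f^2$ and there is no variance to exploit. It fails for the real-valued base learners of gradient boosting.

Second, the moment is a maximum in disguise. Since $m^{1/k}\le4$,
\begin{equation}\label{eq:max}
\Mom\le\max_{(x,y)\in S}V_f(x)\le4\,\Mom .
\end{equation}
A single training point of variance $1$ therefore forces $N\ge\theta^{-2}/4$. The bound \eqref{eq:KP} does not have this defect, but it has a squared logarithm and multiplies $L$ by a constant.

Third, neither \eqref{eq:GKL} nor \eqref{eq:KP} gains anything from variances below $\theta$. Yet base learners whose predictions on the sample are of the same order as the margin give variance $O(\theta^2)$.

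\section{Tight refined margin bounds}\label{sec:refined}
From $t/(1+t)\le\ln(1+t)\le t$ we get
\begin{equation}\label{eq:Kbounds}
\frac{\Lambda}{\theta}+\frac{\Lambda v}{\theta^2}\ln\frac e\tau\ \le\ K(\tau)\ \le\ 3\Lambda\max\left\{\frac v{\theta^2},\frac1\theta\right\}\ln\frac e\tau .
\end{equation}
Note also that $K(\tau)$ decreases and $\tau K(\tau)$ increases on $(0,1]$.

\paragraph{Never worse.}
Take $v=\min\{1,\max\{4\,\Mom,\theta\}\}$. By \eqref{eq:max}, $\Loss_S^{\theta,v}(f)=\Loss_S^\theta(f)$. By \eqref{eq:Kbounds}, $N\Lambda\le K(\tau)\le12N\Lambda\ln(e/\tau)$. So for $m\ge N\ln|\Hs|$, the bound \eqref{eq:new} implies
\[
\Loss_\D(f)\le L+O\left(\sqrt{\frac{LN\ln|\Hs|\ln(e/L)}{m}}+\frac{N\ln|\Hs|}{m}\ln\frac{em}{N\ln|\Hs|}\right),\qquad L=\Loss_S^\theta(f).
\]
This reduces both factors $\ln m$ in \eqref{eq:GKL}. For constant $L$ the deviation term improves by a factor of order $\sqrt{\ln m}$. In \eqref{eq:KP}, our bound makes the leading constant $1$ and replaces $\ln^2(m/\theta)$ by at most $\ln(e/v)\ln(e\theta^2m/(dv))$.

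\paragraph{Potentially much better.}
Consider the example of~\cite{GKL20}, in which $f$ averages $1/\theta$ base learners and, on each training point, one of them is correct and the others predict $0$. Change a single training point so that half of the base learners predict $1$ on it and half predict $-1$. Then \eqref{eq:GKL} deteriorates to $\ln|\Hs|\ln m/(\theta^2m)$, whereas \eqref{eq:new} with $v=\theta$ remains $O(\ln|\Hs|\ln m/(\theta m))$.

Next, suppose that all training margins are at least $\theta$ and all training variances are $O(\theta^2)$, with $|\Hs|\ge1/\theta$ and $m\le\theta^{-O(1)}$. Then \eqref{eq:new} gives $O(\ln|\Hs|/(\theta m))$, with no logarithm of $m$ at all.

\paragraph{Comparison to earlier work.}
Our proof treats a voting classifier as a partial concept in the sense of Alon et al.~\cite{AHHM21}. Alon, Hanneke, Moran and Waknine~\cite{AHMW26} recently developed covers and chaining for partial classes and used them to obtain uniform convergence at the optimal rate and scale. Zou~\cite{Zou26} built on these covers to find the optimal agnostic sample complexity of partial classes. Removing logarithms from the additive rate $\sqrt{d/m}$ for partial classes is thus due to these works. We need a relative bound. For $v\ll\theta$ we also need it in terms of the number of \emph{sparse} labelings, since Sauer's lemma would lose the denominator $\ln(1+\theta/v)$ in \eqref{eq:K}. Lemma~\ref{l:deviation} is such a bound, and its proof uses no covers.

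Several ingredients are borrowed. Sampling base learners from $\Q(f)$ goes back to~\cite{SFBL98}, and its variance-sensitive use to~\cite{KP05,GKL20}. Ghost points that all lie in the error region are the key idea of~\cite{Hog26}. The one-inclusion predictor is from~\cite{HLW94} and was applied to partial classes in~\cite{AHHM21}. A different form of chaining over sample sizes appears in~\cite{HM26}.

We do not determine the optimal bound in terms of pseudo-dimension for $v\ll\theta$, and we report no experiments.

\section{Generalization Bound Proof}\label{sec:upper}
We treat two settings. In each, we define $\Lambda$ and say which pairs $(\theta,v)\in(0,1]^2$ are \emph{admissible}.
\begin{itemize}
\item[(F)] $\Hs$ is finite, $\Lambda\ge\max\{1,\ln|\Hs|\}$ is a fixed number, and $(\theta,v)$ is admissible if $v\ge\theta e^{-\Lambda}$.
\item[(P)] $\Hs$ has pseudo-dimension at most $d$ with $d\ge1$, $\Lambda=d\ln(e/v)$, and $(\theta,v)$ is admissible if $v\ge\theta$.
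\end{itemize}
For $\{-1,1\}$-valued classes, the pseudo-dimension is the VC-dimension.

\begin{theorem}\label{th:upper}
In either setting, let $\D$ be a distribution over $\X\times\{-1,1\}$ and let $\delta\in(0,1)$. With probability at least $1-\delta$ over $S\sim\D^m$, every voting classifier $f$ and every admissible $(\theta,v)$ with $K_{\theta,v}(1)\le m$ satisfy
\[
\Loss_\D(f)\le L+O\left(\sqrt{\frac{L\,(K(L)+\ln(1/\delta))}{m}}+\frac{K^*+\ln(1/\delta)}{m}\right),\qquad L=\Loss_S^{\theta,v}(f).
\]
\end{theorem}

\textbf{Proof overview.} A voting classifier has a set $A$ of points on which it errs and a set $G$ of points with large margin and small variance. We must rule out that $A$ is large under $\D$ while $G$ covers most of $S$. If this happens, we can build a labeled sequence from fresh points of $A$ and sample points of $G$. Because $A$ and $G$ together have too much mass, this sequence is nearly independent of the rest of the sample. The only cost is the number of labelings it could have received. We train predictors on prefixes of doubling length and chain their deviations. The number of labelings is bounded separately, by an entropy argument in setting (F) and by a Rademacher argument in setting (P).

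Let $\Z=\X\times\{-1,1\}$, and let $\F$ be a countable family of pairs $(A,G)$ of disjoint measurable subsets of $\Z$. A pair \emph{realizes} $b\in\{0,1\}^n$ on $z\in\Z^n$ if $z_i\in A$ whenever $b_i=1$, and $z_i\in G$ whenever $b_i=0$. Let $\F|_z$ be the set of vectors realized on $z$ by some pair. The \emph{dimension} of $\F$ is the largest $n$ for which some $z\in\Z^n$ has $\F|_z=\{0,1\}^n$. It bounds the VC-dimension of every $\F|_z$. We write $P\phi$ for the mean of $\phi$ under $\D$, and $P_R\phi$ for its average over a sequence $R$.

\begin{definition}
Let $\tau\in(0,1]$ and $\kappa\ge1$. The family $\F$ is \emph{$(\tau,\kappa)$-small} if, for every real $t\ge1$ and every $z$ of length at most $t\kappa/\tau$, the set $\F|_z$ contains at most $(et)^\kappa$ vectors with at most $t\kappa$ ones.
\end{definition}

\begin{lemma}\label{l:deviation}
There is a constant $C_0$ such that, if $\F$ is $(\tau,\kappa)$-small, then with probability at least $1-e^{-\kappa}$ over $S\sim\D^m$, every $(A,G)\in\F$ with $P(A)\le\tau$ satisfies
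\[
P(A)\le P_S(\Z\setminus G)+C_0\sqrt{\tau\kappa/m}.
\]
\end{lemma}

Let $\F_{\theta,v}$ consist of the pairs
\[
A_f=\{(x,y):yf(x)\le\theta\},\qquad G_f=\{(x,y):yf(x)\ge2\theta,\ V_f(x)\le v\},
\]
where $f$ ranges over the voting classifiers with rational weights.

\begin{lemma}\label{l:count}
There is a constant $C_1$ such that, in either setting, $\F_{\theta,v}$ is $(\tau,\kappa)$-small for all admissible $(\theta,v)$, all $\tau\in(0,1]$ and all $\kappa\ge C_1K_{\theta,v}(\tau)$.
\end{lemma}

We derive the theorem first and then prove the lemmas. The standard concentration inequalities that we use can be found in~\cite{BLM13}.

\begin{proof}[Proof of Theorem~\ref{th:upper}]
We may assume $C_1\ge24$. For all integers $i,j,l\ge0$ such that $(2^{-i},2^{-j})$ is admissible, apply the two lemmas to $\F_{2^{-i},2^{-j}}$ with $\tau=2^{-l}$ and $\kappa=C_1K_{ijl}+\ln(1/\delta)$, where $K_{ijl}=K_{2^{-i},2^{-j}}(2^{-l})$.

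We have $K_{ijl}\ge\Lambda2^i$. In both settings, admissibility gives $j\le i+2\Lambda$ and $\ln(1+2^{j-i})\le2\Lambda$, and the latter gives $K_{ijl}\ge l/3$. Hence $\max\{1,i,j,l\}\le3K_{ijl}$. The total failure probability is thus at most $\delta\sum_{i,j,l}e^{-2(1+i+j+l)}<\delta$. Fix a sample for which none of these events fails.

Given $f,\theta,v$, let $\theta'$ be the power of two in $(\theta/8,\theta/4]$. Let $v'$ be the minimum of $1$ and the power of two in $[2v,4v)$. Then $(\theta',v')$ is admissible, and $K_{\theta',v'}\le256K_{\theta,v}$ by concavity of $\ln(1+\cdot)$. Perturb the weights of $f$ to get $f'$ with rational weights such that $|f-f'|\le\theta'$ and $V_{f'}\le V_f+v$ everywhere. The pair $(A,G)\in\F_{\theta',v'}$ defined by $f'$ satisfies
\[
\Loss_\D(f)\le p:=P(A)\qquad\text{and}\qquad P_S(\Z\setminus G)\le L .
\]
If $p\le\max\{L,K(1)/m\}$, we are done. Otherwise, take $\tau$ to be the power of two in $[p,2p)$. This gives $p\le L+C\sqrt{p\xi}$ for a constant $C$, where $\xi=(K(p)+\ln(1/\delta))/m$. Solving the quadratic inequality yields $p\le L+C\sqrt{L\xi}+C^2\xi$. Finally, $LK(p)\le LK(L)$ and $K(p)\le K^*$, because $K$ is decreasing.
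\end{proof}

\subsection{Proof of Lemma~\ref{l:deviation}}
Put $\eps=\sqrt{\tau\kappa/m}$ and let $C_0\ge16$. No constant hidden below depends on $C_0$. Call $S$ \emph{bad} if some pair violates the conclusion. For a bad $S$, let $(A,G)$ be the first such pair in a fixed enumeration of $\F$, and put
\[
p=P(A),\qquad q=P_S(\Z\setminus G),\qquad \pi=(p+q)/2 .
\]
Thus $p\le\tau$ and $p-q>C_0\eps$. We may assume that bad samples exist, so $\tau>16\eps$. Let $r=\lfloor\lg(\tau/\eps)\rfloor$, and let $n_k=2^k\lceil\kappa/\tau\rceil$ for $0\le k\le r$. Using $\kappa/m=\eps^2/\tau$, we have for these $k$ that
\begin{equation}\label{eq:scales}
2^k\kappa/\tau\le n_k\le2^{k+1}\kappa/\tau,\qquad n_k/m\le2\eps/\tau\le1/8,\qquad \eps\le\tau2^{-k},\qquad \tau2^{-r}\le2\eps .
\end{equation}

\paragraph{A labeled sequence.}
Given a bad $S$, generate $(w_i,b_i)$ for $i=1,\dots,n_r+1$ as follows.
\begin{itemize}
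\item With probability $\pi$, set $b_i=1$ and draw $w_i$ from $\D$ conditioned on $A$.
\item Otherwise set $b_i=0$, choose uniformly one of the remaining entries of $S$ that lie in $G$, call it $w_i$, and remove that entry.
\end{itemize}
If $j\le n_r$ entries have been removed so far, each remaining entry in $G$ is chosen with probability $(1-\pi)/(m(1-q)-j)$. We claim that
\begin{equation}\label{eq:step}
\frac1{2m}\le\frac{1-\pi}{m(1-q)-j}\le\frac1{m-j}.
\end{equation}
Indeed, $j\le2m\eps/\tau\le m(p-q)/(p+q)$, which rearranges to $(1-\pi)(m-j)\le m(1-q)-j$. This proves the upper bound and shows that an entry is always available. The lower bound follows from $1-\pi\ge(1-q)/2$.

Given $S$, the sequence is exchangeable and is realized by $(A,G)$. Let $W_k$ be its first $n_k$ terms. Let $R_k$ be what remains of $S$ after these $n_k$ steps, in the original order. The symbol $S$ always denotes the full sample.

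\begin{claim}\label{c:decouple}
Fix $k\le r$ and a number $s$. Suppose that, for every $w\in\Z^{n_k}$, the set $\F|_w$ contains at most $\Pi$ vectors with at most $s$ ones. Let $\mathcal E$ be a measurable set such that $\Pr_{R\sim\D^{m-j}}[(W,R)\in\mathcal E]\le\beta$ for every $j$ and every labeled sequence $W$ of length $n_k$ with $j$ zeros. Then
\[
\Pr[S\text{ is bad},\ W_k\text{ has at most }s\text{ ones},\ (W_k,R_k)\in\mathcal E]\le\Pi\beta .
\]
\end{claim}
\begin{proof}
Fix $b\in\{0,1\}^{n_k}$ with $j$ zeros, and fix an ordered tuple $I$ of $j$ distinct indices in $[m]$. Given a bad $S$, consider the outcomes with labels $b$ and removed indices $I$. On these outcomes the points with label $1$ have the sub-probability law
\[
\prod_{l=0}^{j-1}\frac{1-\pi}{m(1-q)-l}\prod_{i:b_i=1}\frac\pi p\one_A(w_i)\,\D(dw_i)\ \le\ \frac{(m-j)!}{m!}\,\one[b\in\F|_w]\prod_{i:b_i=1}\D(dw_i),
\]
where we used \eqref{eq:step} and $\pi\le p$. The right side does not involve the selected pair, so we may integrate it over all $S\sim\D^m$, bad or not. Under the resulting product measure, $w$ has law $\D^{n_k}$, and the entries of $S$ outside $I$ are independent of $w$ with law $\D^{m-j}$. So the probability that $S$ is bad, that $b$ and $I$ occur, and that $(W_k,R_k)\in\mathcal E$, is at most
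\[
\frac{(m-j)!}{m!}\,\beta\Pr_{w\sim\D^{n_k}}[b\in\F|_w].
\]
Now sum over the $m!/(m-j)!$ tuples $I$ and over all $b$ with at most $s$ ones.
\end{proof}

\paragraph{Predictors.}
The dimension of $\F$ is at most $4\kappa$. Otherwise some $z$ of length $t\kappa$ with $t>4$ would have all its labelings realized, and smallness would give $2^t\le et$, which is false.

Haussler, Littlestone and Warmuth~\cite{HLW94} proved the following. If $U\subseteq\{0,1\}^n$ has VC-dimension at most $D$, then the graph joining the members of $U$ at Hamming distance one has an orientation with all out-degrees at most $D$. Fix such an orientation, with $D=4\kappa$, for every set $U$ of the form $\F|_z$.

Let $W=(w,b)$ be a labeled sequence of length $n$, let $z\in\Z$ and let $i\in[n+1]$. Insert $z$ into $w$ at position $i$ to obtain $w'$, and consider the vectors of $\F|_{w'}$ that become $b$ when coordinate $i$ is deleted. If there is none, predict $0$. If there is one, predict its $i$'th bit. If there are two, predict the $i$'th bit of the head of the edge between them. Let $g_W(z)\in[0,1]$ be the average of these predictions over $i$, and put $g_k=g_{W_k}$.

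A realized vector gives equal bits to equal points, so $g_k(w_i)=b_i$ for $i\le n_k$. For $i>n_k$, exchangeability shows that the expectation of $|g_k(w_i)-b_i|$ equals the expected out-degree of the true label vector of the first $n_k+1$ points, divided by $n_k+1$. Hence, for every bad $S$ and every $i\le n_r+1$,
\begin{equation}\label{eq:loo}
\E\left[|g_k(w_i)-b_i|\ \middle|\ S\right]\le4\kappa/n_k\le4\tau2^{-k}.
\end{equation}
Let $s_k$ be the number of ones in $W_k$, and define
\[
e_k=P[\one_A(1-g_k)]+P_S[\one_Gg_k],\qquad \zeta_k=\frac1m\sum_{i\le n_r:\ b_i=0}g_k(w_i).
\]
In step $n_k+1$, the points of $A$ are drawn with density $\pi/p\ge1/2$, and each remaining entry in $G$ is drawn with probability at least $1/(2m)$. The removed entries contribute nothing to $e_k$. So \eqref{eq:loo} gives $\E[e_k\mid S]\le8\tau2^{-k}$. By \eqref{eq:scales} and \eqref{eq:loo} we also have $\E[\zeta_k\mid S]\le8\eps2^{-k}$ and $\E[s_k\mid S]\le2^{k+1}\kappa$. By Markov's inequality and a union bound, the conditions
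\begin{equation}\label{eq:markov}
e_k\le240\tau2^{-k/2}\ \text{ and }\ s_k\le16\cdot4^k\kappa\ \text{ for all }k\le r,\qquad e_r\le240\eps,\qquad \sum_{k\le r}\zeta_k\le240\eps
\end{equation}
fail with probability at most $\frac{28}{240}+\frac14+\frac{16}{240}+\frac{16}{240}=\frac12$, for every bad $S$.

\paragraph{Concentration.}
Let $\phi:\Z\to[-1,1]$ be fixed, and let $R$ consist of at least $m/2$ independent draws from $\D$. By Bernstein's inequality, $P\phi-P_R\phi\le2\sqrt{P|\phi|\,\lambda/m}+3\lambda/m$ except with probability $e^{-\lambda}$. For $\lambda=7(k+1)\kappa$, the right side is at most
\[
\Gamma_k(\phi):=6\eps\sqrt{(k+1)P|\phi|/\tau}+21(k+1)2^{-k}\eps .
\]
Put $g_{-1}=0$. Both $g_k$ and $g_k-g_{k-1}$ are determined by $W_k$. Smallness with $t=16\cdot4^k$ lets us apply Claim~\ref{c:decouple} with $s=16\cdot4^k\kappa$ and $\Pi=e^{4(k+1)\kappa}$. Consider the condition
\begin{equation}\label{eq:bern}
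P\phi-P_{R_k}\phi\le\Gamma_k(\phi)\qquad\text{for all }k\le r\text{ and }\phi\in\{g_k,\ g_k-g_{k-1}\}.
\end{equation}
The probability that $S$ is bad, \eqref{eq:markov} holds and \eqref{eq:bern} fails is at most $\sum_{k\ge0}2e^{-3(k+1)\kappa}\le e^{-\kappa}/2$. We show next that, for $C_0$ large enough, \eqref{eq:markov} and \eqref{eq:bern} cannot both hold. Then $\Pr[S\text{ is bad}]/2\le e^{-\kappa}/2$, which proves the lemma.

\paragraph{Chaining.}
Assume \eqref{eq:markov} and \eqref{eq:bern}. If $W_k$ has $j$ zeros, then
\[
(P-P_S)\phi=\left(1-\frac jm\right)(P-P_{R_k})\phi+\frac jmP\phi-\frac1m\sum_{i\le n_k:\ b_i=0}\phi(w_i).
\]
The function $g_k$ vanishes on the points in the last sum. Therefore
\begin{align}
(P-P_S)g_k&\le\Gamma_k(g_k)+(2\eps/\tau)Pg_k,\label{eq:level}\\
(P-P_S)(g_k-g_{k-1})&\le\Gamma_k(g_k-g_{k-1})+(2\eps/\tau)P|g_k-g_{k-1}|+\zeta_{k-1}\qquad(k\ge1).\label{eq:link}
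\end{align}
We have $P_Sg_k\le q+e_k=O(\tau)$. Since $k+1\le2^k$, we also have $\eps\sqrt{k+1}\le\tau2^{-k/2}$. So \eqref{eq:level} gives $Pg_k\le O(\tau)+6\sqrt{\tau Pg_k}+Pg_k/8$, and hence $Pg_k=O(\tau)$. Substituting this into \eqref{eq:level},
\begin{equation}\label{eq:crude}
(P-P_S)g_k\le O(\eps\sqrt{k+1}).
\end{equation}
Since $q<p$, it follows that $g_k$ is close to $\one_A$ on all of $\Z$, including the points outside $A\cup G$:
\[
P|g_k-\one_A|=Pg_k-p+2P[\one_A(1-g_k)]\le(P-P_S)g_k+q-p+3e_k\le O(\tau2^{-k/2}).
\]
Hence $P|g_k-g_{k-1}|=O(\tau2^{-k/2})$ for $k\ge1$, and the right side of \eqref{eq:link} is $O((k+1)2^{-k/4}\eps)+\zeta_{k-1}$. Summing over $1\le k\le r$ and adding \eqref{eq:crude} for $k=0$ gives $(P-P_S)g_r\le O(\eps)$. Finally, $p\le Pg_r+P[\one_A(1-g_r)]$ and $P_Sg_r\le q+P_S[\one_Gg_r]$, so
\[
p-q\le(P-P_S)g_r+e_r\le O(\eps).
\]
For $C_0$ large enough, this contradicts $p-q>C_0\eps$. \qed

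\subsection{Proof of Lemma~\ref{l:count} for finite classes}
Setting (P) is handled in Appendix~\ref{app:pdim}. In setting (F), we sample base learners and use them to test whether a point lies in $A_f$ or in $G_f$. The two kinds of error decay at different rates, and this is the source of the two terms in \eqref{eq:K}.

\begin{claim}\label{c:test}
Let $\rho,\eta\in(0,1/4]$ and
\[
J=\left\lceil\frac{40(v+\theta)\ln(1/\rho)}{\theta^2}+\frac{40\ln(1/\eta)}{\theta\ln(1+\theta/v)}\right\rceil .
\]
There is a test $[-1,1]^{2J}\to\{0,1\}$ with the following properties on i.i.d.\ inputs $X_1,\dots,X_{2J}$. If their mean is at most $\theta$, it outputs $0$ with probability at most $\rho$. If their mean is at least $2\theta$ and their variance is at most $v$, it outputs $1$ with probability at most $\eta$.
\end{claim}
\begin{proof}
Let $Y_i=(X_i-X_{J+i})^2/4\in[0,1]$, so that $\mathrm{Var}(Y_i)\le\E Y_i=\mathrm{Var}(X_1)/2$. Let $\bar X$ and $\bar Y$ be the averages of the $X_i$ and the $Y_i$ over $i\le J$. The test outputs $1$ if $\bar X<3\theta/2$ or $\bar Y>v+\theta$.

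Consider an average of $J$ i.i.d.\ centered variables that are bounded by $2$ and have variance at most $v'$. By Bennett's inequality, it is at least $\theta/2$ with probability at most $\exp(-\frac{J\theta}8\ln(1+\theta/v'))$. If the mean is at least $2\theta$ and the variance is at most $v$, we apply this to $-\bar X$ and to $\bar Y$, after centering, with $v'=v$. The test then errs with probability at most $2\eta^5\le\eta$.

Now let the mean be at most $\theta$. If $\mathrm{Var}(X_1)\le4(v+\theta)$, the same inequality gives
\[
\Pr[\bar X\ge3\theta/2]\le\exp\left(-\frac{J\theta^2}{40(v+\theta)}\right)\le\rho .
\]
Otherwise $\E Y_1>2(v+\theta)$, and a Chernoff bound gives $\Pr[\bar Y\le v+\theta]\le e^{-J(v+\theta)/4}\le\rho$.
\end{proof}

Fix $t\ge1$ and $z=((x_i,y_i))_{i\le n}$ with $n\le t\kappa/\tau$. Let $U$ be the set of vectors in $\F_{\theta,v}|_z$ with at most $t\kappa$ ones, and assume it is nonempty. For each $b\in U$, fix a classifier $f_b$ whose pair realizes $b$. Set $\rho=(10t)^{-2}$ and $\eta=\tau^2(10t)^{-2}$.

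Draw $B$ uniformly from $U$, and then draw $h_1,\dots,h_{2J}$ independently from $\Q(f_B)$. Let $\hat B_i$ be the output of the test on $(y_ih_j(x_i))_{j\le2J}$. The vector $\hat B$ is a function of the $h_j$, so its Shannon entropy, in nats, is at most $2J\Lambda$. By the chain rule,
\[
\ln|U|=\Ent(B)\le2J\Lambda+\sum_{i\le n}\Ent(B_i\mid\hat B_i,B_{<i}).
\]
Let $\psi(a)=a\ln(e/a)$. On $[0,1]$, this function is increasing, is at least the binary entropy, and is at most $2\sqrt a$.

Condition on a value of $B_{<i}$, and let $a$ be the conditional probability that $B_i=1$. Claim~\ref{c:test} applies for every value of $B$. So the events $\{B_i=1,\hat B_i=0\}$ and $\{B_i=0,\hat B_i=1\}$ have conditional probabilities at most $\rho a$ and $\eta$. Their indicators, together with $\hat B_i$, determine $B_i$. The entropy of $B_i$ given $\hat B_i$ is therefore at most
\[
\psi(\rho a)+\psi(\eta)=\rho\,a\ln(1/a)+a\psi(\rho)+\psi(\eta).
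\]
Here $a\ln(1/a)$ is at most the entropy of $B_i$ under our conditioning. Averaging over $B_{<i}$ and summing over $i$ gives
\[
\ln|U|\le2J\Lambda+\rho\ln|U|+t\kappa\,\psi(\rho)+n\psi(\eta)\le2J\Lambda+\tfrac1{100}\ln|U|+\tfrac25\kappa .
\]
By \eqref{eq:K}, \eqref{eq:Kbounds} and the inequality $\ln(10t/\tau)\le\ln(10t)\ln(e/\tau)$, we have $J\Lambda=O(K(\tau)\ln(et))$. Hence $\ln|U|\le\kappa\ln(et)$ once $\kappa\ge C_1K(\tau)$ with $C_1$ large enough. \qed

\section{Generalization lower bound}\label{sec:lower}
We now show that Theorem~\ref{th:upper} is tight for constant $\delta$.

\begin{theorem}\label{th:lower}
There is a constant $C$ for which the following holds. Let $\theta\in(0,1/40]$, $v\in(0,1]$ and $\tau\in[0,1]$. Let $n\ge3$ and $m$ be integers, put $\Lambda=\ln n$, and assume that $m\ge K(1)$ and $n\ge(\ln m/(\theta v))^C$. Then there are a finite set $\X$, a class $\Hs$ with $|\Hs|\le n$ and a distribution $\D$ such that, with probability at least $1/2$ over $S\sim\D^m$, some voting classifier $f$ satisfies
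\begin{enumerate}
\item $\Loss_S^{\theta,v}(f)=\Loss_S^\theta(f)\le\tau$, and $V_f\le v+8\theta$ on all of $\X$; and
\item $\Loss_\D(f)\ge\Loss_S^{\theta,v}(f)+\Omega\left(\sqrt{\tau K(\tau)/m}+K^*/m\right)$.
\end{enumerate}
If $v\ge\theta$, then moreover $\Hs$ has pseudo-dimension $O(\Lambda/\ln(e/v)+\ln\ln m)$.
\end{theorem}

This matches Theorem~\ref{th:upper} in setting (F). For setting (P), let $d$ be at least a large constant times $\ln(\theta^{-1}\ln m)$, and take $\ln n$ to be a small constant times $d\ln(e/v)$. Then $\Hs$ has pseudo-dimension at most $d$, and the bounds match again. In particular, the factor $\ln(e/v)$ is necessary.

The outer argument is that of~\cite{GKL20}: the distribution is uniform, and $f$ errs on the least frequently sampled points. The new part is a class that realizes every such error set with small variance. We build it by random coding, in the spirit of soft covering~\cite{Wyn75}. Sparse random sets were used to keep the VC-dimension small by Eisenstat and Angluin~\cite{EA07}.

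\paragraph{Parameters.}
Write $K(\tau)=a+b\ln(1/\tau)$, where $a=K(1)\ge b$, and put $\tau_0=K^*/m$. With $t=m/a\ge1$, we have $1/t\le\tau_0\le(1+\ln t)/t\le\min\{1,2/\sqrt t\}$. It follows that
\begin{equation}\label{eq:fixed}
m\tau_0/4\le K(\tau_0)\le m\tau_0 .
\end{equation}
Let $M_0=\lceil e^{54}\rceil$ and $\bar\tau=\max\{\tau,\tau_0\}$, and define
\[
M=\max\left\{M_0,\left\lceil\frac1{\max\{\tau,\tau_0/M_0\}}\right\rceil\right\},\qquad \ell=\ln\left(1+\min\left\{M,\frac\theta v\right\}\right),\qquad s=\left\lfloor\frac{2^{-16}\Lambda}{\theta\ell}\right\rfloor .
\]
Put $p=1/M$, so that $\bar\tau/(2M_0)\le p\le\max\{\tau,\tau_0/M_0\}$. Let $u=sM$ and $\X=[u]$, and let $\D$ be uniform on $\X\times\{1\}$.

We have $\Lambda\ge C$. If $v\ge\theta$, then $\ell\le\theta/v$. If $v<\theta$, then $\ell\le\ln(1/v)\le\Lambda/C$. In both cases $s\ge64(v+\theta)/\theta^2$ for $C$ large enough. Moreover,
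\[
\frac{\ln M}{\ell}\ge\frac12\max\left\{1,\frac{\ln(eM)}{\ln(1+\theta/v)}\right\},
\]
and therefore
\begin{equation}\label{eq:slnM}
s\ln M\ge2^{-19}K(p).
\end{equation}
In the other direction, $s\le K(1)\le m$ and $s\le\Lambda/\theta^2$. Since $M=O(m)$, we get $u=O(m^2)$.

\begin{lemma}\label{l:class}
There is a class $\Hs$ with $|\Hs|\le n$ such that, for every $T\subseteq\X$ of size $s$, some voting classifier $f_T$ satisfies
\[
f_T<0\ \text{ and }\ V_{f_T}\le v+8\theta\ \text{ on }T,\qquad f_T>\theta\ \text{ and }\ V_{f_T}\le v\ \text{ on }\X\setminus T .
\]
If $v\ge\theta$, its pseudo-dimension is $O(\Lambda/\ln(e/v)+\ln\ln m)$.
\end{lemma}

\begin{lemma}\label{l:rare}
With probability at least $1/2$ over $S$, there is a set $T\subseteq\X$ of size $s$ such that $P_S(T)=0$ if $4m\le u\ln M$, and $P_S(T)\le p-\sqrt{ps\ln M/(18m)}$ otherwise.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
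Take $T$ from Lemma~\ref{l:rare} and let $f=f_T$. Then $\Loss_\D(f)=p$ and $\Loss_S^{\theta,v}(f)=\Loss_S^\theta(f)=P_S(T)$.

If $\tau\ge\tau_0/M_0$, then $P_S(T)\le p\le\tau$. Otherwise $p\le\tau_0/M_0$, and \eqref{eq:fixed} and \eqref{eq:slnM} give
\[
u\ln M\ge2^{-19}K(p)/p\ge2^{-21}M_0m\ge4m,
\]
so $P_S(T)=0$. This proves the first item.

By Lemma~\ref{l:rare} and \eqref{eq:slnM}, $p-P_S(T)=\Omega(\min\{p,\sqrt{pK(p)/m}\})$. We have $p=\Theta(\bar\tau)$ and $K(p)\ge K(\bar\tau)$, while $K(\bar\tau)\le m\bar\tau$ by \eqref{eq:fixed}. Hence $p-P_S(T)=\Omega(\sqrt{\bar\tau K(\bar\tau)/m})$. This square root is at least $\sqrt{\tau K(\tau)/m}$. It is also at least $\sqrt{\tau_0K(\tau_0)/m}\ge K^*/(2m)$. This proves the second item.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:class}]
Put $\gamma=6\theta$, $\beta_0=v/16$, $\beta_1=\beta_0+\gamma<1/4$ and $\beta=\beta_0+\gamma/M$. Let $\mu$ be the law of a random set $B\subseteq\X$ that contains each point independently with probability $\beta$. Draw $B_1,\dots,B_n$ independently from $\mu$, and let $\Hs$ consist of the functions $h_i=\beta_0+3\theta-\one_{B_i}$. These take values in $[-1,1]$.

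Fix $T$. Let $\mathcal E_T$ be the collection of sets $B$ with
\[
\left|\frac{|B\cap T|}s-\beta_1\right|\le\theta\qquad\text{and}\qquad\frac{|B\setminus T|}{u-s}\le\min\{\beta_0+\theta,\ v/2\}.
\]
We first bound $\mu(\mathcal E_T)$ from below by a change of measure. Let $\nu$ include points independently, with probability $\beta_1$ on $T$ and $\beta_0$ elsewhere. Since $u-s\ge s\ge64(v+\theta)/\theta^2$, two applications of Chebyshev's inequality and one of Markov's give $\nu(\mathcal E_T)\ge1-3/8>1/2$.

The binary relative entropy satisfies $\kl(\beta'\|\beta)\le2(\beta'-\beta)^2/\beta$. Using $\beta\ge\gamma/M$, we get
\[
M\kl(\beta_0\|\beta)\le2\min\{\gamma,\gamma^2/\beta\}\le4\gamma\ln(1+\gamma/\beta).
\]
The last expression also bounds $\kl(\beta_1\|\beta)$. For $\gamma\le\beta$ this follows from the same quadratic bound, and for $\gamma>\beta$ it follows from $\kl(\beta_1\|\beta)\le\beta_1\ln(\beta_1/\beta)$. As $\gamma/\beta\le96\min\{M,\theta/v\}$, we obtain
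\[
\KL(\nu\|\mu)\le8s\gamma\cdot96\ell\le\Lambda/8 .
\]
The data processing inequality gives $\nu(\mathcal E_T)\ln(1/\mu(\mathcal E_T))\le\KL(\nu\|\mu)+\ln2$. Hence $\mu(\mathcal E_T)\ge n^{-1/2}$.

Let $I_T=\{i:B_i\in\mathcal E_T\}$. Then $|I_T|\ge\sqrt n/2$ except with probability $e^{-\sqrt n/8}$. Given $I_T$, the sets $B_i$ with $i\in I_T$ are i.i.d. Their law is invariant under permutations of $T$ and of $\X\setminus T$. So each point of $T$ is included with probability within $\theta$ of $\beta_1$, and each other point with probability at most $\min\{\beta_0+\theta,v/2\}$.

Let $\omega(x)$ be the fraction of indices $i\in I_T$ with $x\in B_i$, and let $\xi=\min\{\theta,v\}/2$. By Hoeffding's inequality, all $\omega(x)$ are within $\xi$ of their means, except with probability $2ue^{-\xi^2\sqrt n}$. There are at most $u^s=\exp(O(\theta^{-2}\ln n\ln m))$ sets $T$. Since $n\ge(\ln m/(\theta v))^C$, the total failure probability is below $1/4$ for $C$ large enough.

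Let $f_T$ be the average of the $h_i$ with $i\in I_T$. Then $f_T=\beta_0+3\theta-\omega$ and $V_{f_T}=\omega(1-\omega)\le\omega$. On $T$ we have $\beta_0+4.5\theta\le\omega\le\beta_0+7.5\theta$. Elsewhere we have $\omega\le\min\{\beta_0+1.5\theta,v\}$. This gives the four stated inequalities.

Finally, let $v\ge\theta$, so that $4\beta\le v/e$. The pseudo-dimension of $\Hs$ is the VC-dimension of $\{B_1,\dots,B_n\}$. Let $k=\lceil2\Lambda/\ln(e/v)+C'\ln\ln m\rceil$. A set drawn from $\mu$ contains at least half of a fixed $k$-set with probability at most $2^k\beta^{k/2}\le1/n$. Shattering the $k$-set requires at least $J=2^{k-1}$ such sets, which happens with probability at most $\binom nJn^{-J}\le1/J!$. Since $u=O(m^2)$, we have $u^k/J!<1/4$ for a large enough constant $C'$. So all the required properties hold together with positive probability.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:rare}]
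If $4m\le u\ln M$, call a point \emph{rare} if it is not sampled. This has probability $(1-1/u)^m\ge e^{-2m/u}\ge M^{-1/2}$.

Otherwise let $\alpha=\sqrt{u\ln M/(18m)}<1/2$, and call a point rare if it is sampled at most $(1-\alpha)m/u$ times. We use the reverse Chernoff bound of~\cite{KY15}. It states that a binomial variable with mean $\lambda$ and success probability at most $1/2$ is at most $(1-\alpha)\lambda$ with probability at least $e^{-9\alpha^2\lambda}$, provided that $0<\alpha\le1/2$ and $\alpha^2\lambda\ge3$. Here $\alpha^2\lambda=(\ln M)/18\ge3$, so a point is again rare with probability at least $M^{-1/2}$.

In both cases the expected number of rare points is at least $s\sqrt M\ge8s$. Occupancy numbers are negatively associated~\cite{DR98}, so the variance of the number of rare points is at most its mean. By Chebyshev's inequality, there are at least $s$ rare points with probability at least $1/2$. Any $s$ of them form the required set $T$, because $\alpha p=\sqrt{ps\ln M/(18m)}$.
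\end{proof}

\begin{thebibliography}{99}
\bibitem{AHHM21} N. Alon, S. Hanneke, R. Holzman and S. Moran. A theory of PAC learnability of partial concept classes. FOCS, 2021.
\bibitem{AHMW26} N. Alon, S. Hanneke, S. Moran and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.
\bibitem{BLM13} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Bre99} L. Breiman. Prediction games and arcing algorithms. \emph{Neural Computation} 11, 1999.
\bibitem{DR98} D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. \emph{Random Structures and Algorithms} 13, 1998.
\bibitem{EA07} D. Eisenstat and D. Angluin. The VC dimension of $k$-fold union. \emph{Information Processing Letters} 101, 2007.
\bibitem{FS97} Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{Journal of Computer and System Sciences} 55, 1997.
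\bibitem{Fri01} J. H. Friedman. Greedy function approximation: a gradient boosting machine. \emph{Annals of Statistics} 29, 2001.
\bibitem{GZ13} W. Gao and Z.-H. Zhou. On the doubt about margin explanation of boosting. \emph{Artificial Intelligence} 203, 2013.
\bibitem{GKL20} A. Gr{\o}nlund, L. Kamma and K. G. Larsen. Margins are insufficient for explaining gradient boosting. NeurIPS, 2020. arXiv:2011.04998.
\bibitem{GKLMN19} A. Gr{\o}nlund, L. Kamma, K. G. Larsen, A. Mathiasen and J. Nelson. Margin-based generalization lower bounds for boosted classifiers. NeurIPS, 2019.
\bibitem{HM26} S. Hanneke and S. Moran. A theory of universal agnostic learning. arXiv:2601.20961, 2026.
\bibitem{Hau95} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory A} 69, 1995.
\bibitem{HLW94} D. Haussler, N. Littlestone and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation} 115, 1994.
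\bibitem{Hog26} M. M. H{\o}gsgaard. Tight generalization bound for AdaBoost. arXiv:2607.26838, 2026.
\bibitem{HL25} M. M. H{\o}gsgaard and K. G. Larsen. Improved margin generalization bounds for voting classifiers. COLT, 2025.
\bibitem{KY15} P. Klein and N. E. Young. On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms. \emph{SIAM Journal on Computing} 44, 2015.
\bibitem{KP02} V. Koltchinskii and D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. \emph{Annals of Statistics} 30, 2002.
\bibitem{KP05} V. Koltchinskii and D. Panchenko. Complexities of convex combinations and bounding the generalization error in classification. \emph{Annals of Statistics} 33, 2005.
\bibitem{LS25} K. G. Larsen and N. Schalburg. Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407, 2025.
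\bibitem{SFBL98} R. E. Schapire, Y. Freund, P. Bartlett and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. \emph{Annals of Statistics} 26, 1998.
\bibitem{Wyn75} A. D. Wyner. The common information of two dependent random variables. \emph{IEEE Transactions on Information Theory} 21, 1975.
\bibitem{Zou26} L.-Y. Zou. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946, 2026.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{l:count} for finite pseudo-dimension}\label{app:pdim}
Here $\theta\le v\le1$ and $\Lambda=d\ln(e/v)$.

\begin{claim}\label{c:dim}
There is a constant $C_2$ such that $\F_{\theta,v}$ has dimension at most $D=\lceil C_2\Lambda v/\theta^2\rceil$.
\end{claim}

The claim implies the lemma as follows. By \eqref{eq:Kbounds}, we have $\kappa\ge8D\ln(e/\tau)$ when $C_1$ is large enough. For $z$ of length at most $t\kappa/\tau$, Sauer's lemma then gives
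\[
\ln\big|\F_{\theta,v}|_z\big|\le D\ln\frac{et\kappa}{\tau D}=D\ln t+D\ln\frac{e\kappa}D+D\ln\frac1\tau\le\kappa\ln t+\frac\kappa2+\frac\kappa8\le\kappa\ln(et).
\]

\begin{proof}[Proof of Claim~\ref{c:dim}]
Suppose that all labelings of $((x_i,y_i))_{i\le n}$ are realized, where $n\ge C_2\Lambda v/\theta^2$. Since $\theta\le v\le1$, this gives $n\ge nv\ge C_2\Lambda$. Identify a function $h$ with the vector $(y_ih(x_i))_{i\le n}$. Use the inner product $\langle a,a'\rangle=\frac1n\sum_ia_ia'_i$ and its norm. By Haussler's packing bound~\cite{Hau95}, for every $\alpha\in(0,1]$ the class $\Hs$ contains an $\alpha$-net of size $(O(1)/\alpha)^{2d}$. Fix such a net $\mathcal N$ for $\alpha=\sqrt v$, so that $\ln|\mathcal N|=O(\Lambda)$.

Let $\sigma$ be uniform in $\{-1,1\}^n$. Let $f_\sigma$ be a voting classifier with margin at most $\theta$ where $\sigma_i=-1$, and with margin at least $2\theta$ and variance at most $v$ where $\sigma_i=1$.

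\emph{The base learners of $f_\sigma$ concentrate around a net point.} Define the seminorm $\|a\|_+^2=\frac1n\sum_{i:\sigma_i=1}a_i^2$. If $g,g'\in\mathcal N$ have $\|g-g'\|^2\ge v$, a Chernoff bound gives $\|g-g'\|_+^2\ge\|g-g'\|^2/4$ except with probability $e^{-nv/64}$. So for $C_2$ large enough, with probability at least $9/10$ all $g,g'\in\mathcal N$ satisfy $\|g-g'\|\le\sqrt v+2\|g-g'\|_+$. On this event, passing to the nearest net points shows that
\[
\|h-h'\|\le7\sqrt v+2\|h-h'\|_+\qquad\text{for all }h,h'\in\Hs .
\]
For independent $h,h'\sim\Q(f_\sigma)$ we have $\E\|h-h'\|_+^2\le2v$, and thus $\E\|h-h'\|\le10\sqrt v$. Fix a value of $h'$ for which the expectation over $h$ is at most $10\sqrt v$, and take its nearest net point $g$. Then $f_\sigma$ belongs to
\[
\mathcal C_g=\left\{f:\ \E_{h\sim\Q(f)}\|h-g\|\le11\sqrt v\right\}.
\]

\emph{No $\mathcal C_g$ fits random signs.} Fix $g\in\mathcal N$, and let
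\[
Z_g=\sup_{h\in\Hs}\frac{|\langle\sigma,h-g\rangle|}{\|h-g\|+\sqrt v}.
\]
Every $f\in\mathcal C_g$ satisfies $\langle\sigma,f-g\rangle\le12\sqrt v\,Z_g$. The map $a\mapsto a/(\|a\|+\sqrt v)$ takes values in the unit ball and is $(2/\sqrt v)$-Lipschitz. So the image of $\Hs-g$, which contains $0$, has $\alpha$-nets of size $(O(1)/(\alpha\sqrt v))^{2d}$. Dudley's entropy integral then gives $\E Z_g=O(\sqrt{\Lambda/n})$.

Let $\varphi$ be the $(1/\theta)$-Lipschitz function that is $0$ below $\theta$, is $1$ above $2\theta$, and is linear in between. Applying it coordinatewise, put $Y_g=\sup_{f\in\mathcal C_g}\langle\sigma,\varphi(f)\rangle$. By the contraction inequality,
\[
\E Y_g\le\frac1\theta\,\E\sup_{f\in\mathcal C_g}\langle\sigma,f-g\rangle=O\left(\sqrt{\frac{v\Lambda}{\theta^2n}}\right)\le\frac18
\]
for $C_2$ large enough. Flipping one sign changes $Y_g$ by at most $2/n$, so McDiarmid's inequality gives $\Pr[Y_g>1/4]\le e^{-n/128}$. By a union bound, with probability at least $9/10$ we have $Y_g\le1/4$ for all $g\in\mathcal N$.

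Together, the two steps show that $\langle\sigma,\varphi(f_\sigma)\rangle\le1/4$ with probability at least $4/5$. But this quantity equals the fraction of indices with $\sigma_i=1$, which is at least $1/2$ with probability at least $1/2$. This is a contradiction.
\end{proof}

\end{document}
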